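# Finite-Sample Size Control of the Dependent Wild Bootstrap for Unbalanced Panel Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the null-imposed dependent wild bootstrap test when the variances of the period totals are unrestricted, as they are in an unbalanced panel. For independent Gaussian totals, we characterize the kernels for which the test obeys a sharp Student bound. The Bartlett kernel and the square of any positive definite kernel qualify. With these kernels the test is conservative at levels up to 8.3%, for every sample size and bandwidth $\ell$. Serial correlation costs an explicit factor that does not depend on the variances and is $1+O(\ell^{-2})$ for smooth squared kernels. For the Bartlett kernel we find the exact worst-case size over all $m$-dependent Gaussian sequences. The size bound extends to non-Gaussian linear panels, with an additional error that vanishes as the total number of observations grows.

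## 1 Introduction

Units enter and leave a panel, so its period totals may have very different variances. Given errors $u_{it}$ and known weights $x_{it}$, write
$$
Y_t=\sum_{i=1}^N x_{it}u_{it},\qquad S=\sum_{t=1}^T Y_t .
$$
To test that a common mean equals $\theta_0$, for instance, take $u_{it}=y_{it}-\theta_0$ and let $x_{it}$ indicate whether $y_{it}$ is observed.

Gao, Peng and Yan (2022), henceforth GPY, approximate the law of $S$ by the dependent wild bootstrap (DWB) of Shao (2010). They draw $\xi\sim N(0,A)$, with $A_{ts}=a((t-s)/\ell)$, and form $S^*=\sum_t\xi_tY_t$. Given the data, $S^*$ is $N(0,V)$. With unlimited draws, the two-sided test therefore rejects when
$$
S^2>z^2V,\qquad V=Y^\top AY, \tag{1.1}
$$
where $z$ is the normal critical value. This is the null-imposed version of the test of Newey and West (1987) and Driscoll and Kraay (1998).

GPY assume stationarity, $\ell/T\to0$, and an average cross-section comparable to the largest one. Their simulations suggest that more is true. At $T=50$, their Table 1 reports a rejection rate of 1.7% for a nominal 5% test, although $V$ is noisy and biased downward. This raises three questions. (i) Is the test conservative for every sample size and variance pattern? (ii) If so, for which kernels? (iii) How much of this guarantee survives serial correlation?

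The closest result is that of Bakirov and Székely (2006), on which Ibragimov and Müller (2010) built their group $t$-test. It covers $A=I$ and independent Gaussian observations with arbitrary variances. It allows neither overlapping blocks nor correlation between groups.

Fixed-bandwidth-ratio theory does allow overlap (Kiefer and Vogelsang, 2005; Sun, Phillips and Jin, 2008; Vogelsang, 2012). Its limits, however, depend on the pattern of missing data and on the variance profile (Rho and Vogelsang, 2019; Casini, 2024). Pötscher and Preinerstorfer (2018, 2025) and Müller and Watson (2022) compute size-controlling critical values numerically, and Dou (2024) treats stationary Gaussian errors. Recent work on the DWB establishes first-order validity for two-point multipliers (Nishi and Yamagata, 2026). Hounyo and Hwang (2026) also observe under-rejection by a null-imposed Bartlett test. We know of no earlier closed-form bound for (1.1) that covers overlapping kernels, arbitrary variances and serial correlation.

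In this paper, Theorem 2.1 answers (i) and (ii) through a necessary and sufficient condition on the kernel for a Student bound. Theorems 2.2 and 2.3 answer (iii), and Theorem 2.4 removes normality. The resulting bounds contain no term of order $\ell/T$.

Section 2 states the results, Section 3 evaluates them, and Section 4 concludes. The appendices contain the proofs.

Throughout, $[T]=\{1,\dots,T\}$, and $1$ also denotes a vector of ones. The symbols $\circ$ and $\preceq$ denote the entrywise product and the positive semidefinite order. For a matrix, $|\cdot|$ is the spectral norm and $|\cdot|_1$ is the largest absolute column sum. The standard normal distribution function and density are $\Psi$ and $\psi$.

## 2 The Setup and Finite-Sample Theory

### 2.1 The Setup

**Assumption 1.** The kernel $a$ is the characteristic function of a symmetric probability density, and $\ell>0$ is nonrandom.

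This covers the kernels of GPY and makes $A$ positive definite. For a finite set $J\subset\mathbb Z$ of dates, let $A_J$ be the corresponding kernel matrix and put
$$
K_J=1^\top A_J^{-1}1=\max_{x\neq0}\frac{(1^\top x)^2}{x^\top A_Jx},\qquad K=K_{[T]} .
$$
Leinster (2013) calls this quantity the magnitude of $A_J$. Here it acts as an effective number of groups.

For real $k>z^2\ge3$, define the Student tail
$$
p_k(z)=\Pr\left(|t_{k-1}|>z\sqrt{\frac{k-1}{k-z^2}}\right),
$$
and set $p_k(z)=0$ for $k\le z^2$. For integer $k$, this is the probability of (1.1) with $A=I$ and $k$ i.i.d. centred normal observations. Lemma B.1 shows that
$$
p_k(z)\uparrow 2\{1-\Psi(z)\}\quad\text{as }k\uparrow\infty,\qquad z\ge\sqrt3 . \tag{2.1}
$$
The range $z\ge\sqrt3$ corresponds to nominal levels up to $0.083$. As in Bakirov and Székely (2006), it cannot be enlarged, because
$$
p_k(z)=2\{1-\Psi(z)\}+\frac{z\psi(z)(3-z^2)}{2k}+o(1/k).
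$$

### 2.2 The DWB Method under Heteroskedasticity

**Theorem 2.1.** Under Assumption 1, the following are equivalent.

1. $K_J\le|J|$ for every finite $J\subset\mathbb Z$.
2. For every finite $J$, all independent centred Gaussian $(Y_t)_{t\in J}$ with arbitrary variances, and every $z\ge\sqrt3$,
$$
\Pr(S^2>z^2V)\le p_{K_J}(z).
$$

By (2.1), the first condition makes the DWB test conservative. Only the totals enter, so cross-sectional dependence is unrestricted.

The condition fails whenever $a(k/\ell)<0$ for some integer $k$, since two dates at that distance have $K_J=2/\{1+a(k/\ell)\}>2$. The quadratic spectral kernel is an example. Corollary 2.1 will show that the condition holds for the following two families.

**Assumption 2.** One of the following holds.

(a) $a(x)=(1-|x|)_+$ and $\ell$ is an integer. In this case put $b=a$.

(b) $a=b^2$, where $b$ satisfies Assumption 1.

Squaring preserves the support of a kernel and its order $q$, defined by $1-a(x)\sim c_q|x|^q$ as $x\to0$. Thus (b) includes compactly supported second-order kernels, such as the square of GPY's trapezoidal kernel. It also includes the Gaussian kernel.

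### 2.3 The DWB Method under Serial Correlation

Let $B_{ts}=b((t-s)/\ell)$.

**Theorem 2.2.** Let Assumption 2 hold. Suppose $Y=DX$, where $D$ is any diagonal matrix and $X\sim N(0,C)$ with $C$ positive definite. Let $\lambda\ge1$ satisfy
$$
B\circ C^{-1}\preceq\lambda C^{-1}. \tag{2.2}
$$
Put $\Lambda=\lambda$ in case (a) and $\Lambda=\lambda^2$ in case (b). Then, for every $z\ge\sqrt3$,
$$
\Pr(S^2>\Lambda z^2V)\le p_{K/\Lambda}(z)\le2\{1-\Psi(z)\}.
$$

The factor $\Lambda$ does not involve $D$. Zero entries of $D$ represent empty periods. By conditioning, $D$ may also be random and independent of $X$.

**Corollary 2.1.** Let Assumption 2 hold, and put $\eta=1-b(1/\ell)$.

1. If $C=I$, then $\lambda=1$ satisfies (2.2). Moreover, both statements of Theorem 2.1 hold.
2. If $X$ is a stationary AR(1) sequence with coefficient $\rho$, one may take
$$
\lambda=1+\frac{2|\rho|\,\eta}{(1-|\rho|)^2}.
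$$
3. Suppose $C\succeq I$ and $|C_{ts}|\le\gamma_{|t-s|}$, and let $\Gamma_j=\sum_{k\in\mathbb Z}|k|^j\gamma_{|k|}$. One may take
$$
\lambda=1+\tfrac{\pi^2}{4}\,\Gamma_0(\Gamma_2+2\Gamma_1^2)\,\eta .
$$

When $\Gamma_2$ is bounded, the ordinary DWB test at a level $\alpha<0.083$ thus has size at most $\alpha+O(\ell^{-q})$, uniformly in $T$ and $D$. For a second-order kernel in (b) and $\rho\ge0$, the second result gives
$$
\Lambda=1+\frac{2\rho\,c_2}{(1-\rho)^2\ell^2}+o(\ell^{-2}).
$$
The correction equals the leading relative bias of $V$ for a long homoskedastic AR(1) sample, so it cannot be reduced. To this order, arbitrary heteroskedasticity adds nothing to the required correction.

For the Bartlett kernel, the worst case over a nonparametric class can be found exactly.

**Theorem 2.3.** Let Assumption 2(a) hold, and let $m$ be an integer with $0\le m\le\ell$. Put
$$
\Lambda_m=\Big(1-\frac m{2\ell}\Big)^{-1},\qquad \overline K=\frac{T+\ell-1}{\ell}.
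$$
Consider all centred Gaussian $Y$ with $E[Y_tY_s]=0$ for $|t-s|>m$.

1. For every such $Y$ and every $z\ge\sqrt3$, we have $\Pr(S^2>\Lambda_mz^2V)\le p_{\overline K/\Lambda_m}(z)$.
2. If $m=0$ and $\ell$ divides $T-1$, this bound is attained.
3. If $z^2\ge3\Lambda_m$, then
$$
\sup_{T,\,Y}\ \Pr(S^2>z^2V)=2\left\{1-\Psi\left(z\sqrt{1-\frac m{2\ell}}\right)\right\}.
$$

Neither stationarity nor a lower bound on the covariance matrix is required. The next example shows that overlap is essential.

**Example 1.** Split the dates into $2n$ disjoint groups of length $\ell\ge2$. Let $Y_t=Y_{t+1}=Z_k$ at $t=(2k-1)\ell$ for $k\in[n]$, with i.i.d. standard normal $Z_k$. Set all other totals to zero. This sequence is 1-dependent, and its group sums are $Z_1,Z_1,\dots,Z_n,Z_n$. As $n\to\infty$, the group $t$-statistic converges to $N(0,2)$. The nominal 5% group test then has limiting rejection probability $0.166$, however long the groups are.

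### 2.4 An Application to Non-Gaussian Unbalanced Panels

Let $U_t=(u_{1t},\dots,u_{Nt})^\top$, $x_t=(x_{1t},\dots,x_{Nt})^\top$ and $\mathbb N=\sum_{i,t}x_{it}^2$. For indicator weights, $\mathbb N$ is the number of observations.

**Assumption 3.** The weights $x_{it}\in[-1,1]$ are nonrandom, and $U_t=\sum_{j\ge0}G_j\varepsilon_{t-j}$. The $\varepsilon_{it}$ are independent, with mean zero and variance one. For a constant $c_0$:

- $E\varepsilon_{it}^4\le c_0$;
- $\sum_j\{(1+j^2)|G_j|+|G_j|_1\}\le c_0$;
- all singular values of $\sum_jG_je^{\mathrm ij\omega}$ are at least $1/c_0$, for every $\omega$.

**Theorem 2.4.** Let Assumptions 2 and 3 hold. There are a constant $c$, depending only on $c_0$, and a number $\Lambda\in[1,1+c\eta]$ such that, for every $z\ge\sqrt3$,
$$
\Pr(S^2>\Lambda z^2V)\le p_{K/\Lambda}(z)+c\,\mathbb N^{-1/14}.
$$
If $G_j=0$ for all $j\ge1$, then $\Lambda=1$.

At a level $\alpha<0.083$, the DWB test therefore has size at most $\alpha+O(\ell^{-q}+\mathbb N^{-1/14})$. This requires no condition on $N/T$, on $\ell/T$, or on the location of the observations. Without serial correlation, the term $\ell^{-q}$ disappears and $T$ may be fixed.

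## 3 Numerical Illustration

We evaluate the formulas for the Bartlett kernel with $\ell=10$ and a nominal level of 5%.

Without serial correlation and with $T=51$, the largest possible rejection probability is $p_6(1.96)=0.031$. The critical value can be lowered to about $1.85$ without losing validity.

In GPY's Gaussian design with $T=50$, the totals are AR(1) with $\rho=0.25$. Corollary 2.1 gives $\Lambda=1.089$, and $K\le5.9$. The rejection probability is then at most about $0.04$. This agrees with the under-rejection they report, although their bandwidth is data-driven, with 10 as its suggested minimum.

Over all $T$ and all 1-dependent Gaussian sequences, the worst-case size is $0.056$. Example 1 gives $0.166$ for disjoint groups.

## 4 Conclusion

With the null imposed and a Bartlett or squared kernel, the Gaussian DWB test is conservative for independent Gaussian totals under any variance pattern. Serial correlation changes the bound by a factor of the order of the kernel bias.

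Our results do not cover residual-based tests, data-driven bandwidths or non-Gaussian multipliers. We have not decided whether the unsquared Parzen and trapezoidal kernels meet the condition of Theorem 2.1. The exponent $1/14$ is not claimed to be optimal.

## Appendix A

### A.1 Outline of the Theoretical Development and Symbols

Let $Y\sim N(0,\Sigma)$. Write $Y=FZ$ with $Z$ standard normal, and put $v=F^\top1$ and $M=F^\top AF$. Then $S=v^\top Z$ and $V=Z^\top MZ$. For $u>0$, define
$$
L(u)=\log\det(I+uM),\qquad h(u)=u\,v^\top(I+uM)^{-1}v,\qquad H(u)=\int_0^uh(s)\,\frac{ds}s .
$$
Equivalently,
$$
L(u)=\log\det(I+u\Sigma A),\qquad h(u)=u\,1^\top\Sigma(I+uA\Sigma)^{-1}1.
$$
So $L$ and $H$ depend only on $\Sigma$ and $A$, and they are continuous in $\Sigma$. We write $L_B$ for $L$ with $A$ replaced by $B$.

Lemma B.2 reduces every Gaussian tail bound to the inequality
$$
H(u)\le\Lambda L(u)\qquad\text{for all }u>0. \tag{A.1}
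$$
We verify (A.1) in two ways: through principal minors (Lemmas B.3 and B.5) and through matrix convexity (Lemma B.4).

### A.2 Proofs of Main Results

**Proof of Theorem 2.1.** Assume statement 1 and take $F$ diagonal. A combination of $n$ columns of $F$ is supported on at most $n$ dates. Lemma B.3 therefore gives (A.1) with $\Lambda=1$. Lemma B.2, applied on the index set $J$, gives statement 2.

Conversely, suppose $K_J>|J|$. Add three dates far from $J$ and from each other. Since $a$ vanishes at infinity, this raises $K_J$ by an amount arbitrarily close to 3. We may thus assume $K_J>|J|>3$.

Take $Y$ standard normal on $J$. Then $S^2/V=K_J\cos^2\vartheta$, where $\vartheta$ is the angle between $A_J^{1/2}Y$ and $A_J^{-1/2}1$. The direction of $A_J^{1/2}Y$ has a density bounded below on the unit sphere. Hence, for some $c>0$ and all small $\epsilon>0$,
$$
\Pr(S^2>(K_J-\epsilon)V)\ge c\,\epsilon^{(|J|-1)/2}.
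$$
But $p_{K_J}(\sqrt{K_J-\epsilon})=O(\epsilon^{(K_J-1)/2})$, so statement 2 fails. ∎

**Proof of Theorem 2.2.** By Lemma B.2 it suffices to prove (A.1). By continuity we may assume that $D$ is invertible. Put $P=\Sigma^{-1}=D^{-1}C^{-1}D^{-1}$. Entrywise multiplication commutes with diagonal scaling, so (2.2) gives $B\circ P\preceq\lambda P$. Also,
$$
h(u)=1^\top(P/u+A)^{-1}1.
$$

*Case (b).* Here $A=B\circ B$. The matrix $B$ has the form required by Lemma B.4, with $\delta_t=e^{\mathrm i\omega t/\ell}$ and $\omega$ having characteristic function $b$. We have
$$
P/u+A\succeq B\circ\{P/(\lambda u)+B\}.
$$
Lemma B.4.1 and the identity $1^\top(B\circ R)1=\operatorname{tr}(BR)$ give
$$
h(u)\le\operatorname{tr}\big[B\{P/(\lambda u)+B\}^{-1}\big]=u\frac d{du}L_B(\lambda u).
$$
Thus $H(u)\le L_B(\lambda u)$. Lemma B.4.2, applied to $P/u$, gives
$$
L(u)\ge\log\det\{I+u(B\circ P)^{-1}B\}\ge L_B(u/\lambda).
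$$
Since $\log(1+\lambda^2y)\le\lambda^2\log(1+y)$ for $y\ge0$, we obtain $H\le\lambda^2L$.

*Case (a).* There are $\ell$ partitions of $\mathbb Z$ into consecutive blocks of length $\ell$. Let $B_r$ have entry one when two dates share a block of the $r$th partition, and zero otherwise. Then
$$
A=\frac1\ell\sum_rB_r,\qquad B_r\circ B_r=B_r .
$$
Lemma B.4 applies to each $B_r$, with independent random signs on the blocks. Since $A\circ P\preceq\lambda P$,
$$
P/u+A\succeq\frac1\ell\sum_rB_r\circ\{P/(\lambda u)+B_r\}.
$$
Convexity of the matrix inverse and Lemma B.4.1 give, as in case (b),
$$
H(u)\le\frac1\ell\sum_rL_{B_r}(\lambda u).
$$
By concavity of $\log\det$, the right side is at most $L(\lambda u)\le\lambda L(u)$. ∎

**Proof of Corollary 2.1.** (1) We have $B\circ I=I$. Translate $J$ into some $[T]$, and let $D$ be the diagonal indicator of $J$. The preceding proof gives $H\le L$. As $u\to\infty$, $H(u)\sim K_J\log u$ and $L(u)\sim|J|\log u$. Hence $K_J\le|J|$. In case (b), this is the inequality $B_J\circ B_J\succeq11^\top/|J|$ of Vybíral (2020).

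(2) We may assume $T\ge2$. Up to scale, $C^{-1}$ is tridiagonal, with diagonal $(1,1+\rho^2,\dots,1+\rho^2,1)$ and off-diagonal entries $-\rho$. Row sums give
$$
C^{-1}\succeq(1-|\rho|)^2I,\qquad |B\circ C^{-1}-C^{-1}|\le2|\rho|\eta .
$$
These imply (2.2).

(3) Let $\omega$ be symmetric on $[-\pi,\pi]$ with $E\cos(k\omega)=b(k/\ell)$ for all integers $k$. Put $C(\omega)=(C_{ts}e^{\mathrm i\omega(t-s)})$ and $P(\omega)=C(\omega)^{-1}$. Then $B\circ C^{-1}=E P(\omega)$.

The matrix $C(\omega)$ is unitarily equivalent to $C$, so $|P(\omega)|\le1$. Its first two derivatives have norms at most $\Gamma_1$ and $\Gamma_2$. Consequently,
$$
|P''|=|2PC'PC'P-PC''P|\le2\Gamma_1^2+\Gamma_2 .
$$
Taylor's formula, $E\omega=0$ and $\omega^2\le\frac{\pi^2}2(1-\cos\omega)$ give
$$
|B\circ C^{-1}-C^{-1}|\le\tfrac{\pi^2}4(2\Gamma_1^2+\Gamma_2)\eta.
$$
Finally, $I\preceq\Gamma_0C^{-1}$. ∎

**Proof of Theorem 2.3.** (1) Cholesky elimination in the natural order preserves the band of $\Sigma$. A zero pivot has a zero row and is skipped. Thus $\Sigma=FF^\top$, with the $k$th column of $F$ supported in $[k,k+m]$. Lemmas B.5 and B.3 give (A.1) with $\Lambda=\Lambda_m$. Now apply Lemma B.2, using $K\le\overline K$ and (2.1).

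(2) and (3). Let $Z_1,\dots,Z_n$ be i.i.d. standard normal, and let $e_t$ be the $t$th coordinate vector. Put
$$
Y=\sum_{k=1}^n(e_{t_k}+e_{t_k+m})Z_k,\qquad t_k=1+(k-1)(\ell+m).
$$
This sequence is $m$-dependent, and different pairs are at distance at least $\ell$. Therefore
$$
S=2\sum_kZ_k,\qquad V=4\Lambda_m^{-1}\sum_kZ_k^2,
$$
and $\Pr(S^2>\Lambda_mz^2V)=p_n(z)$. For $m=0$, take $n=\overline K$ to obtain (2). Letting $n\to\infty$ gives the lower bound in (3). The upper bound follows from (1) and (2.1). ∎

**Proof of Theorem 2.4.** Constants below depend only on $c_0$, and we may assume $\mathbb N\ge1$.

Write $x_t=\|x_t\|n_t$ with $n_t$ a unit vector. Let $C$ be the covariance matrix of $(c_0n_t^\top U_t)_{t\in[T]}$, and let $D=\operatorname{diag}(\|x_t\|/c_0)$. Parseval's identity gives $C\succeq I$. Also,
$$
|C_{ts}|\le c_0^2\sum_j|G_j|\,|G_{j+|t-s|}|,
$$
so $\Gamma_0,\Gamma_1,\Gamma_2$ are bounded. Corollary 2.1.3 supplies $\Lambda\le1+c\eta$. If $G_j=0$ for $j\ge1$, then $C$ is diagonal and we take $\Lambda=1$.

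Theorem 2.2 proves the claim for Gaussian innovations. It remains to compare the two laws, which we do by Lindeberg replacement, as in Mossel, O'Donnell and Oleszkiewicz (2010).

Enumerate the innovations and write $Y=\sum_kf_k\varepsilon_k$. Put $v_k=1^\top f_k$ and $M_{kl}=f_k^\top Af_l$. The sum of the absolute entries of $f_k$ is at most $\sum_j|G_j|_1\le c_0$. Thus $v_k^2,M_{kk}\le c_0^2$. Moreover,
$$
\nu:=EV=\operatorname{tr}M\ge\operatorname{tr}(AD^2)=\mathbb N/c_0^2,\qquad \|v\|^2\le\Lambda\nu ,
$$
where the last inequality follows from (A.1) as $u\to0$. Define
$$
Q=\frac1\nu\Big(\frac{S^2}{\Lambda z^2}-V\Big)=\sum_{k,l}Q_{kl}\varepsilon_k\varepsilon_l,\qquad \iota_k=\sum_lQ_{kl}^2 .
$$
The bounds above and $M^2\preceq\nu M$ give
$$
EQ\le-\tfrac23,\qquad \sum_k|Q_{kk}|\le\tfrac43,\qquad \sum_k\iota_k\le\tfrac{16}9,\qquad |Q_{kk}|+\iota_k\le c/\mathbb N .
$$

Let $Q^G$ be the same form in Gaussian innovations. For $\epsilon\in(0,1]$, choose a smooth $\phi$ between the indicators of $(0,\infty)$ and $(-\epsilon,\infty)$, with $|\phi^{(j)}|\le c\epsilon^{-j}$ for $j\le3$. Under either law, replacing $\sum_kQ_{kk}\varepsilon_k^2$ by its mean changes $E\phi$ by at most $c\epsilon^{-1}\mathbb N^{-1/2}$.

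In the off-diagonal part, replace the innovations one at a time. The coefficient of $\varepsilon_k$ is independent of $\varepsilon_k$ and has fourth moment at most $c\iota_k^2$. A third-order Taylor expansion bounds the total change by
$$
c\epsilon^{-3}\sum_k\iota_k^{3/2}\le c\epsilon^{-3}\mathbb N^{-1/2}.
$$
These estimates hold for every finite truncation of the innovations and pass to the limit.

Carbery and Wright (2001, Theorem 8) show that a nonzero polynomial $R$ of degree at most two in Gaussian variables satisfies $\Pr\{|R|\le\epsilon(ER^2)^{1/2}\}\le c\sqrt\epsilon$, with a universal constant. Since $E(Q^G)^2\ge4/9$,
$$
\Pr(Q>0)\le\Pr(Q^G>0)+c\sqrt\epsilon+c\epsilon^{-3}\mathbb N^{-1/2}.
$$
Take $\epsilon=\mathbb N^{-1/7}$. ∎

## Appendix B

### B.1 Preliminary Lemmas

**Lemma B.1.** For $k>z^2\ge3$,
$$
p_k(z)=\frac z\pi\int_{z^2}^k\frac{(1-y/k)^{k/2-1}}{y\sqrt{y-z^2}}\,dy. \tag{B.1}
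$$
Moreover, (2.1) holds along real $k$.

**Lemma B.2.** If $Y$ is centred Gaussian and (A.1) holds, then $\Pr(S^2>\Lambda z^2V)\le p_{K/\Lambda}(z)$ for every $z\ge\sqrt3$.

**Lemma B.3.** Suppose that, for every $n$, each linear combination $x$ of $n$ columns of $F$ satisfies $(1^\top x)^2\le\Lambda n\,x^\top Ax$. Then (A.1) holds.

**Lemma B.4.** Let $B_{ts}=E[\delta_t\overline{\delta_s}]$ be real, where the $\delta_t$ are random complex numbers of modulus one. For positive definite $P$:

1. $(B\circ P)^{-1}\preceq B\circ P^{-1}$.
2. $\log\det\{I+P^{-1}(B\circ B)\}\ge\log\det\{I+(B\circ P)^{-1}B\}$.

**Lemma B.5.** Under Assumption 2(a), $K\le\overline K$. If $0\le m\le\ell$ and $x$ is supported on a union of $n$ intervals, each of $m+1$ consecutive dates, then $(1^\top x)^2\le\Lambda_mn\,x^\top Ax$.

### B.2 Proofs of Preliminary Lemmas

We use the formula of Craig (1991), in the form
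$$
\Pr(\chi_1^2>y)=\frac1\pi\int_1^\infty\frac{e^{-ys/2}}{s\sqrt{s-1}}\,ds,\qquad y\ge0. \tag{B.2}
$$

**Proof of Lemma B.1.** For independent chi-squared variables,
$$
p_k(z)=\Pr\{\chi_1^2>z^2\chi^2_{k-1}/(k-z^2)\}.
$$
This gives the limit in (2.1). By (B.2), it also gives
$$
p_k(z)=\frac1\pi\int_1^\infty\Big(1+\frac{sz^2}{k-z^2}\Big)^{-(k-1)/2}\frac{ds}{s\sqrt{s-1}}.
$$
The substitution $s=y(k-z^2)/\{z^2(k-y)\}$ yields (B.1).

We next differentiate (B.1) in $k$. Since $k>3$, there is no boundary term and the derivative is integrable. Put $r=y/k$. Using $(1-r)\log(1-r)\ge-r+r^2/2+r^3/6$, we obtain
$$
\begin{aligned}
\partial_k(1-r)^{k/2-1}&=\tfrac12(1-r)^{k/2-2}\{(1-r)\log(1-r)+(1-2/k)r\}\\
&\ge\frac y{4k^2}(1-r)^{k/2-2}\Big(y+\frac{y^2}{3k}-4\Big).
\end{aligned}
$$
It suffices to show that the last bracket has nonnegative mean under the density proportional to $(1-y/k)^{k/2-2}(y-z^2)^{-1/2}$ on $(z^2,k)$. This is a rescaled beta density, with mean
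$$
\overline y=z^2+\frac{k-z^2}{k-1}\ge4-\frac2{k-1}\ge3 .
$$
By Jensen's inequality, the mean of the bracket is at least $3/k-2/(k-1)\ge0$. ∎

**Proof of Lemma B.2.** Replacing $v$ by $v/\sqrt\Lambda$ divides $h$ and $H$ by $\Lambda$ and leaves $L$ unchanged. We may thus assume $H\le L$ and $vv^\top\preceq K'M$, where $K'=K/\Lambda$. We must bound $\Pr(S^2>z^2V)$ by $p_{K'}(z)$.

*Step 1: an integral representation.* Representations of this kind are used by Bakirov and Székely (2006) and Müller and Watson (2022). The matrix $W=vv^\top/z^2-M$ has at most one positive eigenvalue, and
$$
\det(I-uW)=e^{L(u)}\{1-h(u)/z^2\}.
$$
If $W$ has no positive eigenvalue, the probability is zero. Otherwise, denote its eigenvalues by $\beta_0>0$ and $-\beta_i\le0$. Apply (B.2) to $\Pr(\beta_0Z_0^2>\sum_i\beta_iZ_i^2)$, conditionally on the $Z_i$ with $i\geq1$, and substitute $s=u\beta_0$. With $u_0=1/\beta_0$, we have $h(u_0)=z^2$ and
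$$
\Pr(S^2>z^2V)=\frac z\pi\int_{u_0}^\infty\frac{e^{-L(u)/2}}{\sqrt{h(u)-z^2}}\,\frac{du}u
\le\frac z\pi\int_{H_0}^\infty\frac{e^{-H/2}\,dH}{h\sqrt{h-z^2}}. \tag{B.3}
$$
Here $H_0=H(u_0)$, and the last step uses $L\ge H$ and $dH=h\,du/u$.

*Step 2: a comparison curve.* Let $\mu_i$ be the positive eigenvalues of $M$, and put $r_i=u\mu_i/(1+u\mu_i)$. Since $vv^\top\preceq K'M$, there are $w_i\ge0$ with $\sum_iw_i\le K'$ such that
$$
h=\sum_iw_ir_i,\qquad H=\sum_iw_i\log(1+u\mu_i).
$$
In particular, $H_0>z^2$. The function $k\mapsto k(1-e^{-H_0/k})$ increases from $0$ to $H_0$. So there is a unique $k>z^2$ with
$$
k(1-e^{-H_0/k})=z^2.
$$
Jensen's inequality gives $h\le K'(1-e^{-H/K'})$, and hence $k\le K'$.

We claim that
$$
h\ge k(1-e^{-H/k})\qquad\text{for }u\ge u_0. \tag{B.4}
$$
Let $h_j=\sum_iw_ir_i^j$, so that $h_1=h$ and $uh_j'=j(h_j-h_{j+1})$. By Cauchy–Schwarz,
$$
u\{\log(h^2/h_2)\}'=2(h_3/h_2-h_2/h)\ge0.
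$$
Thus $h^2/h_2$ is nondecreasing. The function $\Theta=e^{H/k}(h-k)+k$ vanishes at $0$ and at $u_0$, and
$$
u\Theta'=e^{H/k}(h^2/k-h_2).
$$
By Rolle's theorem, $h^2/h_2=k$ at some point below $u_0$. It follows that $\Theta'\ge0$ on $[u_0,\infty)$, which proves (B.4).

*Step 3: conclusion.* By (B.4), replacing $h$ by $y=k(1-e^{-H/k})$ can only increase the last integral in (B.3). Changing variables from $H$ to $y$ gives exactly (B.1). The probability is therefore at most $p_k(z)\le p_{K'}(z)$. ∎

**Proof of Lemma B.3.** Let $J$ range over sets of columns of $F$. The hypothesis says that $v_Jv_J^\top\preceq\Lambda|J|M_J$. It follows that
$$
\det(M_J+v_Jv_J^\top)\le(1+\Lambda|J|)\det M_J .
$$
For invertible $M_J$, this is the rank-one determinant formula. For singular $M_J$, both sides vanish.

Now expand in principal minors, as for determinantal point processes (Kulesza and Taskar, 2012):
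$$
\begin{aligned}
e^L(1+h)&=\det\{I+u(M+vv^\top)\}=\sum_Ju^{|J|}\det(M_J+v_Jv_J^\top)\\
&\le\sum_Ju^{|J|}(1+\Lambda|J|)\det M_J=e^L(1+\Lambda uL').
\end{aligned}
$$
Thus $h\le\Lambda uL'$. Divide by $u$ and integrate. ∎

**Proof of Lemma B.4.** Put $\Delta=\operatorname{diag}(\delta_t)$. Since $B$ is real,
$$
B\circ P=E[\Delta P\Delta^*]=E[\Delta^*P\Delta].
$$
The first result is then Jensen's inequality for the matrix inverse.

For the second, define
$$
\Phi(P)=\log\det(I+P^{-1}B)=\int_0^1\operatorname{tr}\{B(P+sB)^{-1}\}\,ds .
$$
The integral shows that $\Phi$ is convex on positive definite Hermitian matrices, a fact found in Diggavi and Cover (2001). Concavity of $\log\det$, followed by convexity of $\Phi$, gives
$$
\begin{aligned}
\log\det\{I+P^{-1}(B\circ B)\}&\ge E\log\det(I+P^{-1}\Delta B\Delta^*)\\
&=E\,\Phi(\Delta^*P\Delta)\ge\Phi(B\circ P).
\end{aligned}
$$
∎

**Proof of Lemma B.5.** Extend $x$ by zero and let $s_j=\sum_{t=j-\ell+1}^jx_t$. Then $x^\top Ax=\ell^{-1}\sum_js_j^2$.

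Given a sequence $(g_j)$, call a date $t$ *good* if $g_t+\dots+g_{t+\ell-1}=\ell$. If $x$ is supported on good dates, then $1^\top x=\ell^{-1}\sum_jg_js_j$. By Cauchy–Schwarz,
$$
(1^\top x)^2\le\Big(\frac1\ell\sum_jg_j^2\Big)x^\top Ax. \tag{B.5}
$$
Taking $g_j=1$ for $j\in[T+\ell-1]$, and zero otherwise, proves $K\le\overline K$.

For the second claim, put $\beta=\Lambda_m/2=\ell/(2\ell-m)\le1$. We process the intervals from left to right, adding at most $2\beta\ell$ to $\sum_jg_j^2$ for each. After treating an interval that ends at $e$, we maintain three properties:

- $g_j$ has been fixed for all $j<e+\ell$;
- every date in the intervals treated so far is good;
- $\beta\le g_j\le2\beta$ for $e\le j<e+\ell$.

Note that if $t$ is good and $g_{t+\ell}=g_t$, then $t+1$ is good. Let the next interval be $[d,d+m]$.

*Case 1: $d+m\le e+\ell$.* Set $g_{j+\ell}=g_j$ for $e\le j<d+m$. The dates $e,\dots,d+m$ are then good, and any earlier date of the new interval lies in the previous one. The last $\ell$ values are a cyclic shift of the previous $\ell$ values. The added sum of squares is at most $2\beta\sum_{j=e}^{e+\ell-1}g_j=2\beta\ell$.

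*Case 2: $d+m>e+\ell$, or this is the first interval.* Among $g_d,\dots,g_{d+\ell-1}$, only the first $r=(e+\ell-d)_+\le m$ have been fixed, with $r=0$ for the first interval. By the maintained properties, their sum $\sigma$ satisfies
$$
\beta r\le\sigma\le\ell-\beta(\ell-r).
$$
Give the next $m-r$ terms the value $\beta$. The amount still needed to make $d$ good is $\ell-\sigma-\beta(m-r)$. It lies between $\beta(\ell-m)$ and $\ell-\beta m=2\beta(\ell-m)$. Divide it equally among the remaining $\ell-m$ terms. If $m=\ell$, this amount is zero.

Finally, set $g_{j+\ell}=g_j$ for $d\le j<d+m$, and give any skipped indices the value zero. The three properties are preserved. Each of $g_d,\dots,g_{d+\ell-1}$ has been newly assigned once, except the $m-r$ values $\beta$, which have been assigned twice. In either event, $g_j$ contributes at most $2\beta g_j$ to the added sum of squares. The total is again at most $2\beta\ell$.

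After the last interval, set the remaining terms to zero. Then $\ell^{-1}\sum_jg_j^2\le2\beta n=\Lambda_mn$, and (B.5) completes the proof. ∎
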